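# Sliding Chords and the Necessity of Separability in Symmetric Dual Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas's duality theorem for programs with variables in arbitrary sets assumes a separable kernel. We ask which sets make such an assumption unavoidable. A closed set has a *sliding chord* if one of its chords can move continuously, keeping its direction and keeping its ends in the set. Suppose that one of the two closed constraint sets has no sliding chord, and that min-max and max-min are finite and equal under all linear perturbations of the kernel. We show that the optimal value is then separable. A continuous kernel is itself separable on a product set containing an optimal pair for every perturbation. This covers integer sets, and also smooth curves such as the twisted cubic. For products of closed sets of real numbers we obtain a necessary and sufficient condition. For continuous kernels on compact sets, duality under all cubic perturbations $p(x)+q(u)$ forces separability, while duality under all quadratic ones does not.

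## 1. Introduction

In [1] Balas extended the symmetric dual programs of Dantzig, Eisenberg and Cottle [2] by letting some primal and some dual variables range over arbitrary sets $X$ and $U$. In place of convexity in these variables he assumed separability, which allows a minimum and a maximum to be interchanged. Later versions of his theorem, such as [3] and [4], weaken the convexity required in the remaining variables but retain a separability assumption.

Separability is preserved when linear terms are added to the kernel, so the interchange it allows is valid for all cost vectors and right-hand sides. The same is true of concave-convex kernels on compact convex sets, and these need not be separable. This raises a question about the sets themselves: *for which $X$ and $U$ is separability the only possible source of such a duality?*

For kernels that may take infinite values, we show that the question concerns each closed set separately. Duality under all linear perturbations forces a separable optimal value exactly when $X$ or $U$ has a property that we call rigidity (Theorems 2 and 3). Our main result is that every closed set without a sliding chord is rigid (Theorem 1). Discreteness is therefore not the deciding feature. The curve $(s,s^2,s^3)$ is rigid, like the integer lattice, while the parabola $(s,s^2)$ is not.

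Section 3 gives exact answers for closed sets of real numbers, for the existence of rigid arcs on analytic curves, and for the degree of polynomial perturbation needed to force separability. It also shows that the Lagrangian duality of the trust-region problem [10], [11] has no cubic counterpart. On a compact set, continuous constraints can have zero duality gap for all cubic objectives and an open set of feasible right-hand sides only if they are redundant.

The closest earlier results that we know are of a different kind. Shapley [5] showed that a matrix has a saddle point if all its $2\times2$ submatrices do. Brânzei, Mallozzi and Tijs [6] identified separable zero-sum games with zero-sum potential games. Jeyakumar and Li [7] characterized the convex programs whose duality is stable under linear perturbations. We know of no earlier result that derives separability from the geometry of one constraint set.

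## 2. Symmetric Dual Programs over Rigid Sets

Let $X\subset R^n$ and $U\subset R^m$ be nonempty closed sets. Inner products are written by juxtaposition. For a kernel $K(x^1,x^2,u^1,u^2)$, the programs of [1] are

$$\text{(P)}\qquad \min_{u^1}\ \max_{x^1,x^2,u^2}\ \{K-u^2\nabla_{u^2}K \mid \nabla_{u^2}K\ge0\},$$

$$\text{(D)}\qquad \max_{x^1}\ \min_{u^1,x^2,u^2}\ \{K-x^2\nabla_{x^2}K \mid \nabla_{x^2}K\le0\},$$

where $x^1\in X$, $u^1\in U$ and $x^2,u^2\ge0$.

For fixed $x^1,u^1$, the inner problems form a pair of the type treated in [2]. We suppose that they have a common value $\varphi(x^1,u^1)\in[-\infty,\infty]$, so that any gap comes from the variables in $X$ and $U$. If $x^2$ and $u^2$ are absent, then $\varphi=K$. A function of two arguments is *separable* if it is a sum of functions of each argument alone. The separability assumption of [1] makes $\varphi$ separable.

We drop the superscripts and call $\varphi$ the kernel. After $cx+bu$ is added to it, the values of P and D are

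$$z(c,b)=\inf_{u\in U}\sup_{x\in X}\,[\varphi(x,u)+cx+bu],\qquad w(c,b)=\sup_{x\in X}\inf_{u\in U}\,[\varphi(x,u)+cx+bu].$$

Always $w\le z$. Continuous kernels are understood to be real-valued.

**Definition 1.** $X$ has a *sliding chord* if there is a nonconstant continuous map $t\mapsto(x^-(t),x^+(t))$ from an interval into $X\times X$ such that the vectors $x^+(t)-x^-(t)$ are nonzero and mutually parallel.

A set without a sliding chord contains no segment of positive length.

**Definition 2.** Let $J$ be an open interval. A function $V:R^n\times J\to R$ is *admissible* for $X$ if it is convex in $c\in R^n$, concave in $t\in J$, and $\nabla_cV(c,t)\in X$ wherever this gradient exists. The set $X$ is *rigid* if every admissible function, for every $J$, is separable.

We write $S(c,t)=\partial_cV(c,t)$ and use the following standard facts.

**(A)** A finite convex-concave function $V$ on $R^n\times J$ is continuous. The sets $S(c,t)$ are nonempty, compact and convex, and depend upper semicontinuously on $(c,t)$ ([8], Theorems 35.1, 23.4, 24.5).

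**(B)** If $h$ is finite and convex, every extreme point of $\partial h(c)$ is a limit of gradients $\nabla h(c_k)$ with $c_k\to c$. The $c_k$ may be taken outside any prescribed null set ([9], Theorem 2.5.1). In particular, if $V$ is admissible, all extreme points of $S(c,t)$ lie in $X$.

**(C)** The exposed points of a compact convex set are dense among its extreme points, and the set is their closed convex hull ([8], Theorems 18.6, 18.7).

**(D)** If finite convex functions on $R$ converge pointwise to a finite function with a unique minimizer $r$, then they eventually have minimizers, and these tend to $r$. This follows by comparing values at $r$ and $r\pm\varepsilon$.

The first lemma belongs to the circle of results on segments in convex surfaces [12], [13]; see also [14] for generic differentiability of convex-concave functions. We claim no novelty for it, but include a proof.

**Lemma 1.** Let $W:R^n\times J\to R$ be convex in $c$ and concave in $t$. For almost every $c$, the gradient $\nabla_cW(c,t)$ exists for all $t\in J$.

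*Proof.* First let $n=1$. Fix rationals $\gamma$, $\delta>0$ and $L>0$, and an interval $[\alpha,\beta]\subset J$ with rational ends. Let $T$ consist of those $t\in[\alpha,\beta]$ for which
$$[\gamma-\delta,\gamma+\delta]\subset\partial_cW(c(t),t)$$
for some $c(t)\in[-L,L]$. Such a $c(t)$ is unique. There are countably many choices of the parameters, so it suffices to show that $c(T)$ is null.

The function $\mu(t)=\min_{|c|\le L}[W(c,t)-\gamma c]$ is concave. Let $\mu'$ be its left derivative, and take $t<t'$ in $T$. The concave function $g(\tau)=W(c(t),\tau)-\gamma c(t)$ majorizes $\mu$ and equals it at $t$. A supergradient of $g$ at $t$ is therefore also one of $\mu$, and is at most $\mu'(t)$. Hence

$$\delta|c(t)-c(t')|\le g(t')-\mu(t')\le\mu(t)+\mu'(t)(t'-t)-\mu(t')\le(t'-t)\big(\mu'(t)-\mu'(t')\big).$$

Dividing $[\alpha,\beta]$ into $N$ equal parts, we cover $c(T)$ by sets whose diameters sum to at most $(\beta-\alpha)(\mu'(\alpha)-\mu'(\beta))/N$. Thus $c(T)$ is null.

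For general $n$, consider the set of $c$ at which $\partial W/\partial c_i$ fails to exist for some $t$. It is $\sigma$-compact by (A), and it meets every line parallel to the $i$-th axis in a null set. By Fubini's theorem it is null. A convex function is differentiable wherever all its partial derivatives exist, which proves the lemma. ∎

In the next two lemmas $V$ is admissible for $X$, $e$ is a unit vector, and
$$H=\{x\mid ex=\gamma\},\qquad \psi_{c,t}(r)=V(c+re,t)-\gamma r .$$
Since $\partial\psi_{c,t}(r)=\{ex-\gamma\mid x\in S(c+re,t)\}$, we have

$$r\text{ minimizes }\psi_{c,t}\iff S(c+re,t)\cap H\ne\emptyset. \tag{1}$$

**Lemma 2.** Suppose that $S(\bar c,\bar t)\cap H$ is nonempty and disjoint from $X$. Then there are a neighborhood $N$ of $\bar c$ and an open interval $I\ni\bar t$ such that, for $c\in N$ and $t\in I$, the function $\psi_{c,t}$ has a unique minimizer $\rho(c)$, independent of $t$. In particular, $S(\bar c,t)$ meets $H$ for all $t\in I$.

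*Proof.* For some $\delta>0$, the closed set $\{x\in X\mid |ex-\gamma|\le\delta\}$ misses $S(\bar c,\bar t)$. By (A) it misses $S(c,t)$ for all $(c,t)$ in a neighborhood $O$ of $(\bar c,\bar t)$.

The one-sided derivatives of $\psi_{c,t}$ at $r$ are values of $ex-\gamma$ at extreme points of $S(c+re,t)$. By (B), their absolute values exceed $\delta$ whenever $(c+re,t)\in O$. A minimizer $r$ with $(c+re,t)\in O$ is therefore the only minimizer, and is a point of nondifferentiability.

This applies to $r=0$ at $(\bar c,\bar t)$. By (D) it applies to a minimizer $\rho(c,t)$ for all $(c,t)$ in some $N\times I$, and $\rho$ is continuous there. For fixed $c$, the set $\rho(c,I)$ is an interval. It is null by Lemma 1, applied to $(r,t)\mapsto\psi_{c,t}(r)$, so it is a single point. The last assertion follows from $\rho(\bar c)=0$ and (1). ∎

**Lemma 3.** Suppose that $X$ has no sliding chord. If $y\notin X$ is an extreme point of $S(\bar c,\bar t)\cap H$, then $y\in S(\bar c,t)$ for all $t\in J$.

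*Proof.* (a) Assume first that $S(\bar c,t)\cap H$ has at most one point for every $t\in J$. The set $T=\{t\mid y\in S(\bar c,t)\}$ is nonempty and closed in $J$. We show that it is open.

Let $t_0\in T$ and apply Lemma 2 at $(\bar c,t_0)$. On an open interval $I\ni t_0$ we have $S(\bar c,t)\cap H=\{y(t)\}$, and $y(t)$ is continuous by (A). After shrinking $I$, we have $y(t)\notin X$.

By (B), $y(t)$ is interior to a segment in $S(\bar c,t)$, and this segment must cross $H$. A point of $S(\bar c,t)$ off the line of the segment would give a second point of $S(\bar c,t)\cap H$. Consequently
$$S(\bar c,t)=[x^-(t),x^+(t)],\qquad x^\pm(t)\in X,\qquad ex^-(t)<\gamma<ex^+(t).$$
Let $d(t)$ be the direction of this chord, normalized by $e\,d(t)=1$.

*The direction is constant.* Fix $a\in R^n$ and $t\in I$. For small $\varepsilon>0$, the convex function
$$r\mapsto\varepsilon^{-1}\big[V(\bar c+\varepsilon(a+re),t)-V(\bar c,t)\big]-\gamma r$$
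has the unique minimizer $\rho(\bar c+\varepsilon a)/\varepsilon$. As $\varepsilon\downarrow0$, it converges pointwise to
$$\max\{(a+re)x^-(t),\ (a+re)x^+(t)\}-\gamma r,$$
whose unique minimizer is $-a\,d(t)$. By (D),
$$a\,d(t)=-\lim_{\varepsilon\downarrow0}\rho(\bar c+\varepsilon a)/\varepsilon .$$
The right side does not involve $t$, so $d(t)$ is a constant vector $d$.

*The ends are continuous.* Since $x^\pm(t)=y(t)+(ex^\pm(t)-\gamma)d$, it suffices to consider $ex^\pm(t)$. By (A), $ex^+(t)$ is upper semicontinuous. Fix $t_1\in I$. As $X$ contains no segment, there are points $y'\in S(\bar c,t_1)\setminus X$ arbitrarily near $x^+(t_1)$. Lemma 2, applied to the hyperplane through $y'$ parallel to $H$, gives $ex^+(t)\ge ey'$ for $t$ near $t_1$. Thus $ex^+(t)$ is also lower semicontinuous. The argument for $x^-$ is symmetric.

We have obtained a continuous family of parallel chords of $X$, which by hypothesis is constant. Hence $y(t)=y$ on $I$. So $T$ is open, and $T=J$.

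(b) In the general case, $y$ is still interior to a segment in $S(\bar c,\bar t)$, by (B). The segment is not contained in $H$, because $y$ is extreme in the section. Hence $0$ is the unique minimizer of $\psi_{\bar c,\bar t}$. Put
$$W(c,t)=\min_{|r|\le1}\psi_{c,t}(r).$$
This function is finite, convex in $c$ and concave in $t$. If $|r|<1$ and $S(c+re,t)$ meets $H$, then

$$\partial_cW(c,t)=S(c+re,t)\cap H. \tag{2}$$

Indeed, $r$ is then an interior minimizer. So $x\in\partial_cW(c,t)$ exactly when $(x,0)$ is a subgradient of the jointly convex function $(c,r)\mapsto\psi_{c,t}(r)$. The subgradients of that function are the pairs $(x,ex-\gamma)$ with $x\in S(c+re,t)$.

In particular, $y$ is an extreme point of $\partial_cW(\bar c,\bar t)$. By Lemma 1 and (B), there are points $a_k\to\bar c$ such that $\nabla_cW(a_k,t)$ exists for all $t$ and $y_k=\nabla_cW(a_k,\bar t)\to y$. By (D), the functions $\psi_{a_k,\bar t}$ eventually have minimizers $r_k\to0$. Put $c_k=a_k+r_ke$.

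For large $k$ we have $y_k\notin X$. By (2), the set $S(c_k,\bar t)\cap H$ equals $\{y_k\}$, and $S(c_k,t)\cap H$ never has more than one point. Part (a) gives $y_k\in S(c_k,t)$ for all $t$. Letting $k\to\infty$ and using (A) completes the proof. ∎

**Theorem 1.** A closed set without a sliding chord is rigid.

This is a global statement. If $\xi(t)$ is any smooth curve, then $c\,\xi(t)-Mt^2$ is convex-concave on any given compact box once $M$ is large, and its gradient in $c$ lies on the curve. No argument confined to a bounded set of cost vectors can therefore distinguish the twisted cubic from the parabola.

*Proof.* Let $V$ be admissible and put $G_t=\bigcup_cS(c,t)$. We use induction on $k=\max_t\dim\operatorname{aff}G_t$.

If $k=0$, then $V(c,t)=c\,x(t)+V(0,t)$ with $x(t)\in X$. Replace $c$ by $\lambda c$, divide by $\lambda$ and let $\lambda\to\infty$. This shows that $c\,x(t)$ is concave for every $c$, so $x(t)$ is affine. Since $X$ contains no segment, $x(t)$ is constant.

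Let $k\ge1$. We first show that, for all $c$, $t$ and $t'$,

$$S(c,t)\text{ is not a single point}\ \Longrightarrow\ S(c,t)\subset S(c,t'). \tag{3}$$

Write $S=S(c,t)$. Let $x^*$ be an exposed point of $S$, the unique maximizer of $ex$ for a unit vector $e$. Choose $\gamma_0$ with $\min_Sex<\gamma_0<ex^*$. For $\gamma\in(\gamma_0,ex^*)$ define
$$S_\gamma=\{x\in S\mid ex=\gamma\},\qquad \tilde V(a,\gamma)=\max_{x\in S_\gamma}ax .$$
The function $\tilde V$ is convex in $a$ and concave in $\gamma$. Its subgradients in $a$ lie in $S_\gamma$, which has dimension at most $k-1$. It is not separable, since $\tilde V(e,\gamma)-\tilde V(0,\gamma)=\gamma$.

By the induction hypothesis, $\tilde V$ is not admissible. Thus some $S_\gamma$ has an exposed point $y\notin X$, and Lemma 3 gives $y\in S(c,t')$. As $\gamma_0\uparrow ex^*$, these points $y$ tend to $x^*$. Hence $x^*\in S(c,t')$, and (3) follows from (C).

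Now let $g_t$ be the convex conjugate of $V(\cdot,t)$, and let $D_t$ be the relative interior of its domain. By [8], Theorems 23.4 and 23.5,
$$D_t\subset G_t\subset\operatorname{cl}D_t,\qquad x\in S(c,t)\iff c\in\partial g_t(x).$$
A point $x\in D_t\setminus X$ lies in some $S(c,t)$, and this set is not a single point, because $V$ is admissible. By (3), $g_t$ and $g_{t'}$ have a common subgradient at $x$ for every $t'$.

Choose $t$ with $\dim D_t=k$, and let $t'$ be arbitrary. Since $X$ contains no segment, $D_t\setminus X$ is dense in $D_t$, and so $D_t\subset\operatorname{cl}D_{t'}$. Then $D_{t'}$ also has positive dimension, and the same argument gives $D_{t'}\subset\operatorname{cl}D_t$. Therefore $D_t=D_{t'}=:D$.

Work in the affine hull of $D$. The restrictions of $g_t$ and $g_{t'}$ to $D$ have a common subgradient on a dense set. By upper semicontinuity, their gradients agree wherever both exist. Their difference is locally Lipschitz with gradient zero almost everywhere, so it is constant on $D$.

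A closed convex function is determined by its restriction to the relative interior of its domain ([8], Corollary 7.3.4). Thus $g_t$ and $g_{t'}$ differ by a constant. The same is then true of $V(\cdot,t)$ and $V(\cdot,t')$, so $V$ is separable. ∎

We return to P and D.

**Theorem 2.** Assume that

1. $X$ is rigid, for instance because it has no sliding chord;
2. $z$ and $w$ are finite and equal on $R^n\times B$, where $B\subset R^m$ is nonempty, open and convex.

Then the following statements hold.

**I. Separable value.** $z(c,b)=V_1(c)+V_2(b)$ on $R^n\times B$.

**II. Independent solutions.** If $\varphi$ is continuous, there are maps $c\mapsto x(c)\in X$ and $b\mapsto u(b)\in U$ such that $(x(c),u(b))$ is a saddle point of $\varphi+cx+bu$ for all $(c,b)\in R^n\times B$. Moreover, $\varphi$ is separable on $X_0\times U_0$, where $X_0$ and $U_0$ are the closures of the ranges of these maps.

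**III. Extreme points.** If in addition $X$ and $U$ are compact and $B=R^m$, then $X_0$ and $U_0$ contain all extreme points of $\operatorname{conv}X$ and $\operatorname{conv}U$, respectively.

The existence of the saddle points in II implies assumption 2. For rigid $X$, the theorem therefore characterizes the continuous kernels that satisfy that assumption.

*Proof.* Put $V=z=w$ and $h(x,b)=\inf_{u\in U}[\varphi(x,u)+bu]$. The formula for $z$ shows that $V$ is concave in $b$. The formula $V(c,b)=\sup_{x\in X}[h(x,b)+cx]$ shows that it is convex in $c$. A maximizing sequence $x_k$ in the latter formula satisfies
$$\limsup_k ax_k\le\lambda^{-1}[V(c+\lambda a,b)-V(c,b)]\qquad(a\in R^n,\ \lambda>0).$$
If $\nabla_cV(c,b)$ exists, it follows that $x_k\to\nabla_cV(c,b)$, so this gradient lies in $X$. Restricting $b$ to any open segment in $B$ thus gives an admissible function. By rigidity, $V(c,b)-V(c,b')$ is independent of $c$. This proves I.

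If $\varphi$ is continuous, then $h(\cdot,b)$ is upper semicontinuous. Where $\nabla V_1(c)$ exists, it therefore maximizes $h(x,b)+cx$ for every $b\in B$. For arbitrary $c$, let $x(c)$ be a limit of gradients $\nabla V_1(c_k)$ with $c_k\to c$. By upper semicontinuity, $x(c)$ is again a maximizer for every $b$. Construct $u(b)$ symmetrically from $V_2$. Then, for all $x\in X$ and $u\in U$,
$$\varphi(x,u(b))+cx+b\,u(b)\le V(c,b)\le\varphi(x(c),u)+c\,x(c)+bu .$$
So $(x(c),u(b))$ is a saddle point, and
$$\varphi(x(c),u(b))=[V_1(c)-c\,x(c)]+[V_2(b)-b\,u(b)].$$
Separability is equivalent to the identity $\varphi(x,u)+\varphi(x',u')=\varphi(x,u')+\varphi(x',u)$, which passes to closures. This proves II. Note that II was deduced from I without further use of rigidity.

Under the hypotheses of III, $h(\cdot,0)$ is bounded. If $e$ exposes the point $x^*$ of $\operatorname{conv}X$, then
$$\lambda\,(ex^*-e\,x(\lambda e))\le2\sup|h(\cdot,0)| .$$
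Hence $x(\lambda e)\to x^*$ as $\lambda\to\infty$. By (C), $X_0$ contains all extreme points of $\operatorname{conv}X$. The argument for $U_0$ is symmetric. ∎

When $B=R^m$, the roles of $X$ and $U$ can be exchanged, so rigidity of either set suffices. Conversely, one of them must be rigid if I is to hold for all kernels.

**Theorem 3.** If neither $X$ nor $U$ is rigid, there is a kernel $\varphi:X\times U\to[-\infty,\infty]$ for which $z$ and $w$ are finite and equal on $R^n\times R^m$, but not separable.

*Proof.* Let $W_1(c,t)$ be admissible for $X$ and not separable. From such a function $W$ for $U$, form $W_2(b,s)=-W(-b,s)$. It is concave in $b$ and convex in $s$, and its gradients in $b$ lie in $U$.

By nonseparability, after translating $t$ we can choose $c_1,c_2$ such that $W_1(c_1,\cdot)$ and $W_1(c_2,\cdot)$ have derivatives $p_1\ne p_2$ at $0$. In the same way choose $b_1,b_2$ for $W_2$, with derivatives $q_1\ne q_2$ at $s=0$. For a small interval $I=[-\eta,\eta]$ and $M>0$, set
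$$V(c,b)=\max_{t\in I}\min_{s\in I}\,[W_1(c,t)+W_2(b,s)+Mst].$$
The bracket has a saddle point $(t^*,s^*)$, so the two operations commute. Hence $V$ is convex in $c$ and concave in $b$. Also $\partial_cW_1(c,t^*)\subset\partial_cV(c,b)$, so by (B) the function $V(\cdot,b)$ has a subgradient $\bar x\in X$ at $c$. Likewise $V(c,\cdot)$ has a supergradient $\bar u\in U$ at $b$.

At $(c_i,b_j)$, the choice $t=-q_j/M$ gives a lower bound on $V$, and $s=-p_i/M$ gives an upper bound. For large $M$ these read
$$W_1(c_i,-q_j/M)+W_2(b_j,0)\le V(c_i,b_j)\le W_1(c_i,0)+W_2(b_j,-p_i/M).$$
Both bounds equal $W_1(c_i,0)+W_2(b_j,0)-p_iq_j/M+o(1/M)$. The mixed difference of $V$ at the four points $(c_i,b_j)$ is therefore
$$-(p_1-p_2)(q_1-q_2)/M+o(1/M).$$
Fix $M$ so large that this is nonzero. Then $V$ is not separable.

Take for $\varphi$ the conjugate saddle function ([8], §37)
$$\varphi(x,u)=\sup_{b'}\inf_{c'}\,[V(c',b')-c'x-b'u].$$
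Given $(c,b)$, choose $\bar x$ and $\bar u$ as above. Setting $c'=c$ gives $\varphi(x,\bar u)+cx+b\bar u\le V(c,b)$ for all $x$. Setting $b'=b$ gives $\varphi(\bar x,u)+c\bar x+bu\ge V(c,b)$ for all $u$. Hence $z\le V\le w$, and the three coincide. ∎

## 3. Special Cases

Two elementary observations will be used with Theorem 1.

**Lemma 4.** (i) Nonempty closed subsets and finite products of rigid sets are rigid.

(ii) Let $C_t$, $t\in J$, be nonempty compact convex sets, not all equal, such that $\{(x,t)\mid x\in C_t\}$ is convex. If $X$ contains all their extreme points, then $X$ is not rigid.

*Proof.* The assertion on subsets is immediate. Let $V(c',c'',t)$ be admissible for $X'\times X''$, and fix $c''$. If $\nabla_{c'}V$ exists, it is the projection of an extreme point of $\partial_cV$, so it lies in $X'$. Hence $V(c,t)-V(c,t')$ is independent of $c'$, and likewise of $c''$. This proves (i).

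For (ii), the function $V(c,t)=\max_{x\in C_t}cx$ is admissible. It depends on $t$, while $V(0,t)=0$. So it is not separable. ∎

### 3.1. Variables in arbitrary closed sets of real numbers

This case includes the integer constraints of [1].

**Corollary 1.** Let $X=\prod X_i$ and $U=\prod U_j$, where the factors are nonempty closed subsets of $R$. The following are equivalent.

(a) Statements I and II hold for every continuous kernel for which $z$ and $w$ are finite and equal on $R^n\times R^m$.

(b) Either no $X_i$ or no $U_j$ contains an interval of positive length.

*Proof.* A closed subset of $R$ containing no interval has no sliding chord. So (b) implies (a), by Lemma 4 and Theorems 1 and 2.

Conversely, suppose that $[\alpha,\beta]\subset X_1$ and $[\alpha',\beta']\subset U_1$. Take nonzero smooth functions $\chi$ and $\theta$ supported in the interiors of these intervals, and put
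$$\varphi(x,u)=\tfrac12(|u|^2-|x|^2)+\varepsilon\chi(x_1)\theta(u_1).$$
For small $\varepsilon>0$ this is strictly concave in $x$ and strictly convex in $u$. The other coordinates split off, so we may assume $n=m=1$.

If $c\in[\alpha,\beta]$, then for every $u$ the maximizer of $\varphi(x,u)+cx$ over $R$ lies in $[\alpha,\beta]$. If $c\notin[\alpha,\beta]$, that maximizer is $c$. The maximum over $X$ is then attained at the nearest point of $X$ to the left or to the right of $c$. Since $\chi$ vanishes at these points, one of them is optimal for every $u$.

In both cases a compact interval in $X$, possibly a single point, contains a best reply to every $u$. The same holds in $U$. A saddle point on the product of the two intervals exists, and it is a saddle point on $X\times U$. Thus $z$ and $w$ are finite and equal.

Every point of $[\alpha,\beta]\times[\alpha',\beta']$ is the unique saddle point for some $(c,b)$, and $\varphi$ is not separable on this rectangle. So II fails, and therefore I fails too. ∎

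If $X$ and $U$ consist of 0-1 vectors, all their points are extreme. Statement III then shows that a real-valued kernel has $z\equiv w$ if and only if it is separable on all of $X\times U$.

### 3.2. Variables constrained to curves

**Corollary 2.** A closed set with no four distinct coplanar points is rigid. In particular, the twisted cubic $\{(s,s^2,s^3)\mid s\in R\}$ is rigid. A nonconstant real-analytic curve in $R^n$ has a rigid subarc of positive length if and only if its affine hull has dimension at least three.

*Proof.* A set with a sliding chord is infinite and has two different parallel chords. It therefore has four coplanar points. A plane meets the twisted cubic in at most three points. This proves the first two assertions.

Let $\xi$ be an analytic curve whose affine hull has dimension at least three. Then the constant $1$ and some three coordinates of $\xi$ are linearly independent, so their Wronskian is nonzero at some point. By continuity of divided differences, their determinant at any four distinct points near that point is nonzero. A short subarc thus has no four coplanar points.

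If $\xi$ is planar, every subarc contains a segment or an arc of nonzero curvature. For a segment, apply Lemma 4(ii) to a uniformly moving point. For a curved arc, apply it to the chords at distance $t$ from a fixed tangent and parallel to it. ∎

Rigidity is not preserved by finite unions. Consider the smooth curve
$$\Gamma=\{x\in R^3\mid x_1^2+x_2^2=1,\ x_3^2-x_1^2=1\}.$$
It contains the vertices of the boxes
$$|x_1|\le\sqrt t,\qquad |x_2|\le\sqrt{1-t},\qquad |x_3|\le\sqrt{1+t}\qquad(0<t<1),$$
so by Lemma 4(ii) it is not rigid.

However, its part in each closed orthant is rigid. Suppose that $a_0+a_1\sqrt t+a_2\sqrt{1-t}+a_3\sqrt{1+t}$ has four zeros in $[0,1]$. Differentiate, multiply by $2\sqrt{1+t}$, and differentiate with respect to $\tau=1/(1+t)$. By Rolle's theorem,
$$\tfrac12a_1(1-\tau)^{-3/2}+a_2(2\tau-1)^{-3/2}$$
has two zeros in $(\tfrac12,1)$. This forces $a_1=a_2=0$, and then $a_3=a_0=0$. So no four points of the arc are coplanar.

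### 3.3. Polynomial perturbations and Lagrangian duality

Rigidity of the twisted cubic has consequences for every compact set, convex or not. Let $\mathcal P_d$ denote the polynomials of the form $\sum_i p_i(x_i)$ with $\deg p_i\le d$, and similarly in $u$.

**Corollary 3.** Let $X$ and $U$ be compact and let $\varphi$ be continuous. Then $\varphi$ is separable if and only if

$$\min_{u\in U}\max_{x\in X}\,[\varphi(x,u)+p(x)+q(u)]=\max_{x\in X}\min_{u\in U}\,[\varphi(x,u)+p(x)+q(u)] \tag{4}$$

for all $p\in\mathcal P_3$ and $q\in\mathcal P_2$. The degree three cannot be lowered: on Euclidean unit balls, the nonseparable kernel $|x|^2|u|^2$ satisfies (4) for all polynomials $p,q$ of degree at most two.

*Proof.* Separability clearly implies (4). For the converse, replace $X$ and $U$ by their images under
$$x\mapsto(x_i,x_i^2,x_i^3)_{i\le n},\qquad u\mapsto(u_j,u_j^2)_{j\le m}.$$
Up to constants, the perturbations become linear. The image of $X$ lies in a product of twisted cubics, so it is rigid. Each point of either image is an exposed point of its convex hull, as the polynomials $-|x-x_0|^2$ and $-|u-u_0|^2$ show. Statements II and III now give separability on $X\times U$.

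The example uses the hidden convexity of quadratic programs [11]. After an orthogonal change of variables and removal of a constant, $p=\sum(\lambda_ix_i^2+c_ix_i)$. Hence
$$P(\tau):=\max_{|x|^2=\tau}p(x)=\max\Big\{\sum\big(\lambda_iy_i+|c_i|\sqrt{y_i}\big)\ \Big|\ y\ge0,\ \sum y_i=\tau\Big\}$$
is continuous and concave. Likewise $Q(\sigma)=\min_{|u|^2=\sigma}q(u)$ is continuous and convex. Equality (4) is then the minimax theorem for $P(\tau)+Q(\sigma)+\tau\sigma$ on $[0,1]^2$. ∎

The concavity of $P$ also gives the classical fact [10], [11] that the constraint $|x|^2\le b$ has no Lagrangian duality gap, for every quadratic objective on the unit ball and every $b\in(0,1)$. One might hope that other constraints, or another description of the same feasible sets, would do as much for cubic objectives. The next result rules this out.

**Corollary 4.** Let $X$ be compact, and let $f:X\to R$ and $F:X\to R^m$ be continuous. Let $B$ be a nonempty open set of vectors $b$ for which $F(x)\le b$ has a solution in $X$. Suppose that

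$$\max\{f(x)+p(x)\mid x\in X,\ F(x)\le b\}=\inf_{u\ge0}\max_{x\in X}\,[f(x)+p(x)+u(b-F(x))]$$

for all $p\in\mathcal P_3$ and $b\in B$. Then the constraints are redundant: $F(x)\le b$ for all $x\in X$ and $b\in B$.

*Proof.* We may assume that $B$ is a ball. Embed $X$ as in Corollary 3, and take $U=R^m_+$ and $\varphi=f-uF$. The two sides of the displayed equality are $w(p,b)$ and $z(p,b)$. By statement I, $w(p,b)-w(p,b')$ is independent of $p$ for $b,b'\in B$.

For $x_0\in X$ put $p_\lambda=-\lambda|x-x_0|^2$. As $\lambda\to\infty$,

$$w(p_\lambda,b)\to\begin{cases}f(x_0)&\text{if }F(x_0)\le b,\\ -\infty&\text{otherwise.}\end{cases} \tag{5}$$

Choose $x_0$ feasible for $b'$. The difference $w(p_\lambda,b)-w(p_\lambda,b')$ is a finite constant, and by (5) it must be zero.

Thus, for every $p$, the function $z(p,\cdot)$ is constant on $B$. Since it is concave on $R^m$, this constant is its global maximum. For sufficiently large right-hand sides, its value is $\max_X(f+p)$. Hence $w(p,b)\ge\max_X(f+p)$ for all $b\in B$ and all $p\in\mathcal P_3$. By (5), every $x_0\in X$ is feasible. ∎

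Theorem 1 does not describe all rigid sets. The product of a twisted cubic with $\{0,1\}$ has sliding chords, yet it is rigid by Lemma 4. A geometric condition that is necessary and sufficient for arbitrary closed sets remains open.
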